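# Stackelberg Learning with a Finite Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In a cooperative Stackelberg Markov game, a leader that knows the game has no reason to pay its follower. A leader that must learn the game can need exponentially many episodes unless it pays [Yan and Zhang, 2025]. We ask how much money learning takes. The existing algorithm spends $\Omega(\sqrt T)$ over $T$ episodes in every game. We show that when payments are made along the realized trajectory, spending $O(\log^2T)$ gives the same leading regret term, and the same rates in $T$ are attainable in polynomial time. Moreover, a budget that is fixed in advance and polynomial in the size of the game lasts forever: one algorithm never exceeds it and has regret $\tilde O(\sqrt T)$ at every $T$. When payments are made upfront, such a budget must be exponential in the number of states. The main idea is to use payments to extract noiseless linear equations about the game from the follower's choices.

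## 1 Introduction

The users of an assistant agent share its goals, but they rely on it only where it already performs well. The agent therefore gets little experience where it most needs to improve. Yan and Zhang [2025] model this as a cooperative Stackelberg Markov game and prove that outcome-based payment makes an exponentially hard learning problem tractable. Their algorithm, UCB-VI-FP, pays the follower an exploration bonus at every step and attains $\sqrt T$ regret.

The bonus in episode $k$ is at least of order $k^{-1/2}$, so the bill grows as $\Omega(\sqrt T)$ in every game. This raises a question for anyone who has to fund the scheme: *how much money does learning take, and can a fixed budget last forever?*

A sampling calculation suggests that it cannot. Suppose the follower avoids a branch because it is worse by $\Delta$ under the leader's current policy. Each sample from that branch costs $\Delta$, and finding an improvement of order $\Delta$ takes $\Delta^{-2}$ samples. At $\Delta=T^{-1/2}$, the cost is $\sqrt T$. However, the follower knows the game, so the smallest payment it accepts is a noiseless function of the game. We show that measuring a few such prices removes the need to keep buying samples.

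| Payment setting | Total spending | Regret |
|---|---|---|
| Trajectory [Yan and Zhang, 2025] | $\Omega(\sqrt T)$ | $\tilde O(\sqrt T)$ |
| Trajectory, polynomial time (Theorem 4.2) | $O(\log^2T)$ | $\tilde O(\sqrt T)$ |
| Trajectory (Theorem 5.2) | Polynomial in the game size, over all time | $\tilde O(\sqrt T)$ at every $T$ |
| Upfront, lower bound (Theorem 5.3) | Exponential in the game size, over all time | Any rate $O(T^{1-c})$, $c>0$ |

Table 1: Spending and regret. Rates in $T$ hide factors polynomial in the game size.

**Contributions:**

1. Under trajectory payment, we give an algorithm that always spends at most $O(\log^2T)$ and has the leading regret term of UCB-VI-FP. A polynomial-time version loses a factor that is independent of $T$. We make no assumption on gaps, reachability or tie-breaking.
2. We show that a polynomial lifetime budget suffices, and that spending $\Omega(HS/\log T)$ can be necessary in games with $S$ states and horizon $H$.
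3. We prove that upfront payment requires an exponential lifetime budget. This separates the two payment settings exponentially.

## 2 Formulation

### 2.1 Cooperative Stackelberg Markov Game

We use the model of Yan and Zhang [2025]. The state space $S$ has layers $S_1=\{s_1\},S_2,\dots,S_H$. The leader has actions $A$ and the follower has actions $B$. We also write $S,A,B$ for the cardinalities, and set $N=SAB$.

A triple $e=(s,a,b)$ yields a common random reward in $[0,1]$ with mean $r(e)$, and a state in the next layer drawn from $P(\cdot\mid e)$. Rewards in $[-1,1]$ and a random initial state reduce to this case by rescaling and adding a layer. The leader knows neither $r$ nor $P$.

For Markov policies $\pi,\nu$, let $d^{\pi,\nu}\in\mathbb R^N$ list the probabilities of visiting each triple, and let $d^{\pi,\nu}(s)$ be the probability of visiting $s$. In episode $k$, the leader commits to a policy $\pi_k$ and a payment $\beta_k\in\mathbb R^N_{\ge0}$. The follower plays
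$$\nu_k\in\operatorname*{argmax}_\nu\ \langle d^{\pi_k,\nu},\,r+\beta_k\rangle .$$
The leader observes the triples $e_{k,1},\dots,e_{k,H}$ and their rewards. Our upper bounds allow arbitrary tie-breaking. Our lower bounds hold when the follower breaks ties at each state by a fixed order on $B$.

### 2.2 Payment Settings

Let $Q^*,V^*$ be the optimal value functions under joint control of both actions.

**Definition 2.1.** The *regret* is $R(T)=\sum_{k\le T}\big(V^*(s_1)-\langle d^{\pi_k,\nu_k},r\rangle\big)$. The *spending* is
$$C(T)=\sum_{k\le T}\sum_{h\le H}\beta_k(e_{k,h})\ \text{ under trajectory payment},\qquad C(T)=\sum_{k\le T}\|\beta_k\|_1\ \text{ under upfront payment}.$$

The optimal commitment has value $V^*(s_1)$ and pays nothing [Yan and Zhang, 2025, Lemma 6.2]. Hence, if a unit of payment costs the leader $\kappa$, the expected Stackelberg regret is $\mathbb ER(T)+\kappa\,\mathbb EC(T)$. We write $\iota=\log(2NT)$. From here on, $O(\cdot)$ hides only absolute constants.

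## 3 Related Works

**Learning in Cooperative Stackelberg Games:** The closest work is Yan and Zhang [2025]. Up to logarithms, their analysis gives Stackelberg regret $(1+\kappa)\sqrt{H^3S^2ABT}$ under trajectory payment. Our lower bounds build on their constructions. Zhao et al. [2023] study an omniscient follower in bandit games without payment, and use its responses to shrink confidence sets. Lemma 5.1 applies that idea.

**Learning from Responses to Payment:** Scheid et al. [2024] find minimal incentives by binary search in bandits, and Helou [2026] considers a batched version in MDPs. Wu et al. [2024] recover differences of outcome distributions by searching over contracts. Zhang and Parkes [2008] and Amin et al. [2017] learn rewards from responses to modified rewards when the dynamics are known. In our setting the dynamics are unknown, the leader has exponentially many policies, and a state can be queried only when the follower agrees to go there.

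**Compensation in Incentivized Exploration:** Wang and Huang [2018] and Chen et al. [2018] bound total compensation in bandits, in terms of gaps or of user diversity. Their agents are myopic and act on shared estimates. Our follower plans ahead and knows the game, and our bounds are uniform over games.

**Techniques:** We borrow confidence sets and doubling epochs from Jaksch et al. [2010], the performance difference identity from Kakade and Langford [2002], and random tie-breaking from Mulmuley et al. [1987]. The determinant argument and the $\ell_1$ relaxation follow Dani et al. [2008]. Bounding the number of refuted value functions by a dimension follows Jiang et al. [2017].

## 4 Learning with a Small Budget under Trajectory Payment

How little can the leader spend while keeping $\sqrt T$ regret? We give a lower bound and then the main algorithm. Proofs for this section are in Appendix A.

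### 4.1 Hardness Results

**Theorem 4.1.** *Let $H\ge2$ and $n\ge32\ln(4T)$. There is a family of games with $A=B=2$ and $S\le n+3H$ with the following property. If an algorithm has $\mathbb ER(T)\le(H-1)T/16$ on every member, then on some member*
$$\mathbb EC(T)\ge\frac{H-1}{16}\Big\lfloor\frac{n}{32\ln(4T)}\Big\rfloor .$$

### 4.2 Positive Results

**Theorem 4.2.** *Under trajectory payment, there is an algorithm that, given $T$, satisfies*
$$C(T)=O(H^2S^4AB^2\iota^2)\ \text{ on every run},\qquad \mathbb ER(T)=O\big(\sqrt{H^3S^2ABT\iota}+H^2S^4AB^2\iota^2\big).$$
*There is also a polynomial-time algorithm for which both bounds hold with an extra factor $NH$.*

In particular, $\kappa$ disappears from the leading term of the Stackelberg regret.

The algorithm plans optimistically, but does not pass its bonuses on to the follower. It pays only to test its optimistic value function. It takes a parameter $G\ge4H$ and uses
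$$K=2NGT,\qquad L=SHG,\qquad \xi=K^{-4},\qquad\eta=K^{-5},\qquad\gamma=K^{-8}.$$

**Detours:** For a kernel $P'$ and $V\in\mathbb R^S$, put $(\partial_{P'}V)(s,a,b)=V(s)-(P'V)(s,a,b)$, where $P'V=0$ in the last layer. If $d$ is the occupancy vector of a joint policy started at $s$, then telescoping gives $\langle d,\partial_PV\rangle=V(s)$.

A *detour* is the difference of two occupancy vectors with the same starting state. Every detour $x$ satisfies $\langle x,\partial_PV\rangle=0$ for all $V$.

For $Q\in\mathbb R^N$, define its value, gap and Bellman error by
$$V_Q(s)=\max_{a,b}Q(s,a,b),\qquad g_Q(s,a,b)=V_Q(s)-Q(s,a,b),\qquad\varepsilon_Q=Q-r-PV_Q .$$
Then
$$r+g_Q+\varepsilon_Q=\partial_PV_Q.\tag{1}$$
In particular, $\langle x,r\rangle+\langle x,g_{Q^*}\rangle=0$ for every detour. A leader that knows $x$ and $\langle x,r\rangle$ can test any candidate $Q$ against this equation.

**Planners:** The leader keeps a *ledger* of pairs $(\tilde x,\tilde y)\in\mathbb R^N\times\mathbb R$. A pair is *accurate* if some detour $x$ has $\|\tilde x-x\|_1\le\xi$ and $|\tilde y-\langle x,r\rangle|\le\xi$. The leader also keeps counts $n(e)$ and empirical estimates $\hat r,\hat P$, with arbitrary legal values when $n(e)=0$. Its data are *valid* if the ledger consists of at most $8N$ accurate pairs and, for all $e$,
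$$|r(e)-\hat r(e)|+\|P(\cdot\mid e)-\hat P(\cdot\mid e)\|_1\le w(e):=\min\Big\{3,\ 4\sqrt{S\ln K/n(e)}\Big\}.\tag{2}$$

**Definition 4.3.** A *planner of scale $G$* maps the data to a vector $Q$. On valid data, $Q$ must satisfy:

- (P1) $V_Q(s_1)\ge V^*(s_1)$.
- (P2) $0\le r+g_Q\le G$ coordinatewise.
- (P3) $\varepsilon_Q\le Gw$ coordinatewise.
- (P4) $|\tilde y+\langle\tilde x,g_Q\rangle|\le G\xi$ for every pair in the ledger.

**Lemma 4.4.** *There is a planner of scale $4H$, and a polynomial-time planner of scale $64NH^2$.*

**Prices:** Fix $Q$ and choose $(\pi(s),\hat\mu(s))\in\operatorname{argmax}Q(s,\cdot,\cdot)$ at every state. Thus $\hat\mu$ is what the leader expects the follower to do. While $\pi$ is fixed, we abbreviate $(s,\pi(s),b)$ to $(s,b)$ and $d^{\pi,\nu}$ to $d^\nu$.

Let $q^\beta(s,b)$ be the follower's optimal action value against $(\pi,\beta)$. The *price* of compliance at $z$ is
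$$\phi_z(\beta)=\max_bq^\beta(z,b)-q^\beta(z,\hat\mu(z)).$$
To remove ties, the leader draws a small payment $\beta_0$, the *tip*. Its coordinates $\beta_0(s,b)$ are independent and uniform on $[0,\eta]$, and it is zero off $\pi$. The tip is *generic* if $|q^{\beta_0}(s,b)-q^{\beta_0}(s,b')|>\gamma$ for all $s$ and $b\ne b'$.

For a generic tip, let $\mu$ be the unique greedy policy for $q^{\beta_0}$. Define the detour $x_z$ as the occupancy of following $\mu$ from $z$, minus the occupancy of playing $\hat\mu(z)$ at $z$ and following $\mu$ afterwards. This vector is the gradient of $\phi_z$ at $\beta_0$, so the leader can measure it.

**Audits:** An *audit* of $z$ estimates $\phi_z(\beta')$ at the $SB+1$ points $\beta'=\beta_0$ and $\beta'=\beta_0+\gamma\mathbf 1_{(u,b)}$ for $u\in S$, $b\in B$. Each estimate $\tilde\phi_z(\beta')$ uses $\lceil14\log_2K\rceil$ steps of bisection on $[0,2H]$. A step with midpoint $t$ posts the *query*
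$$\beta=\beta'+L\sum_b\mathbf 1_{(z,b)}+t\,\mathbf 1_{(z,\hat\mu(z))}.\tag{3}$$
The middle term is a bounty for coming to $z$. The query is *answered* if the trajectory visits $z$. In that case the bisection keeps the lower half if the follower plays $\hat\mu(z)$, and the upper half otherwise. An unanswered query stays pending. A finished audit outputs
$$\tilde y=\tilde\phi_z(\beta_0),\qquad\tilde x(u,b)=\big(\tilde\phi_z(\beta_0+\gamma\mathbf 1_{(u,b)})-\tilde y\big)/\gamma,$$
with $\tilde x=0$ off $\pi$.

**Lemma 4.5.** *Given the past, a fresh tip is generic with probability at least $1-T^{-2}$. If it is generic, a finished audit of $z$ satisfies $\|\tilde x-x_z\|_1\le\xi$ and $|\tilde y-\langle x_z,r\rangle|\le\xi$ almost surely.*

---

**Algorithm 1** Optimism with Audits

**Require:** $T$ and a planner of scale $G$. Start with an empty ledger, and repeat the following epoch until $T$ episodes have been played.

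1. Freeze the current $n,\hat r,\hat P,w$. Call the planner to obtain $Q$, and set $\pi,\hat\mu$.
2. Draw a fresh tip $\beta_0$. Start a new audit at every state.
3. In each episode of the epoch:
   - Commit to $\pi$. Toss a fair coin and draw $z\in S$ uniformly. On heads, if the audit of $z$ is unfinished, post its pending query. In all other cases post $\beta_0$.
   - Store the trajectory. If the query was answered, advance that audit.
   - If this finishes the audit, test whether $|\tilde y+\langle\tilde x,g_Q\rangle|\le1/K$. If the test fails and the ledger has fewer than $8N$ pairs, append $(\tilde x,\tilde y)$ and end the epoch.
   - Also end the epoch if the total count of some $e$ has reached $\max\{1,2n(e)\}$.

---

Call an episode *good* if (2) held at the start of every epoch so far and every tip so far is generic, including in the current epoch. By Lemma 4.5, the planner has then received only valid data.

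**Lemma 4.6.** *At most $8N$ tests fail in good episodes. Hence every such failure ends its epoch.*

Some audits may never finish, because a state is rare or the follower refuses the bounty. The next lemma shows that this is harmless. Whenever the follower departs substantially from the leader's plan, queries are answered at a proportional rate.

**Lemma 4.7.** *In a good episode, let $p$ be the probability, given the past, that a query is answered. Then*
$$\langle d^\mu,g_Q\rangle\le3Lp+4H/K .$$

The algorithm has only $O(S^3AB^2\iota^2)$ queries to ask in total. This one count bounds both its spending and the regret caused by the follower's departures.

## 5 Learning with a Lifetime Budget

Can the leader fix its budget without knowing how long it will operate? The answer depends on the payment setting. Proofs for this section are in Appendix B.

### 5.1 Guarantees under Trajectory Payment

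Over very long periods, learning without payment costs only an additive term.

**Lemma 5.1.** *There is an algorithm that, given $T$, never pays and has $\mathbb ER(T)\le O(\sqrt{H^3S^2ABT\iota})+HSB\,A^S$.*

Payment is therefore needed only for an exponentially long initial period. Spending at rate $\sqrt T$ over that period would be exponential, but spending at rate $\log^2T$ is polynomial.

**Theorem 5.2.** *Under trajectory payment, there is a single algorithm and a budget $C_\infty=O(H^2S^7AB^2\log^3(2AB))$ such that, in every game and for every $T$,*
$$C(T)\le C_\infty\ \text{ on every run},\qquad\mathbb ER(T)=O\big(\sqrt{H^3S^2ABT\iota}+C_\infty\big).$$

### 5.2 Contrast with Upfront Payment

Under trajectory payment, an unanswered query is almost free. Under upfront payment, it is charged in full.

**Theorem 5.3.** *Consider upfront payment in games with $H=3$, $A=B=2$ and $S\ge32\ln(4T)+5$ states. If an algorithm has $\mathbb EC(T)\le\bar C$ in every such game, where $\bar C\ge1$, then in some such game*
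$$\mathbb ER(T)\ge\frac{T}{256\,\bar C}.$$
*Consequently, for fixed $c>0$, guaranteeing regret $\mathrm{poly}(S)\,T^{1-c}$ at every $T$ requires an expected lifetime budget of $2^{\Omega(S)}$.*

The construction adapts Proposition 6.8 of Yan and Zhang [2025]. We place the chance move before the follower's decision, so that the argument covers payments anywhere in the game, including on that decision.

## 6 Discussion

Under trajectory payment, the money needed to learn a cooperative game is bounded by a polynomial in the size of the game, however long learning continues. Under upfront payment, it can be exponential.

**Future Work:** The polynomial in Theorem 4.2 is far from the lower bound in Theorem 4.1, and we do not know the right one. It is also open whether a polynomial-time planner can avoid the extra factor $NH$.

**Limitations:** The follower is assumed to best respond exactly in each episode, with observable actions. Our audits rely on this more heavily than UCB-VI-FP does, since they resolve prices to inverse-polynomial precision. We make no claim for noisy followers or for followers who strategize across episodes. Theorem 5.2 is a statistical result and carries no running-time guarantee.

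## A Proofs for Learning with a Small Budget

### A.1 Hardness Results

**Setup:** Fix $J\ge1$ and draw $\omega\in\{0,1\}^n$ uniformly. At a zero-reward state called the *gate*, the follower chooses between two options:

- *Stay out.* This leads to a chain of $J$ steps with reward $3/4$ each.
- *Enter.* This leads to a uniformly random state among $u_1,\dots,u_n$. At $u_i$, the leader's action $a\in\{0,1\}$ earns $\mathbf 1\{a=\omega_i\}$. One of two shared chains then repeats this reward for $J-1$ more steps.

No other action affects rewards or transitions. The game starts either at the gate, or with a chance move that leads to the gate or to a zero-reward chain.

The optimal value at the gate is $J$. Call a possibly randomized policy $\pi$ *poor* if $\frac1n\sum_i\pi(\omega_i\mid u_i)\le5/8$. Under a poor policy, the expected return from the gate is at most $3J/4$. Since payments are nonnegative, the follower then enters only if it expects to be paid at least $J/8$ from the gate onwards.

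**Lemma A.1.** *Let $m\ge1$ be an integer with $32m\ln(4T)\le n$. For any algorithm, with probability at least $3/4$, every episode $k\le T$ preceded by fewer than $m$ entries uses a poor policy.*

*Proof.* Fix all randomness except $\omega$: the algorithm's coins, the coins that sample the leader's actions, the chance moves, and the index $i$ for each episode.

Away from the gate, the follower maximizes its immediate expected payment, so its action at a given state does not depend on $\omega$. By induction, the history before episode $k$ is determined by $k$, the episodes in which the follower entered, and one reward bit for each entry. The episodes in question therefore use policies from a set that does not depend on $\omega$ and has size at most
$$T(2T+1)^{m-1}\le(4T)^m/4\le e^{n/32}/4 .$$
By Hoeffding's inequality, a fixed policy fails to be poor with probability at most $e^{-n/32}$. A union bound completes the proof. ∎

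*Proof of Theorem 4.1.* Start at the gate, with $J=H-1$ and $m=\lfloor n/(32\ln(4T))\rfloor$. Let $X$ count the entries made under poor policies.

On the event of Lemma A.1, either $X\ge m$, or all $T$ policies are poor and $R(T)\ge JT/4$. By Markov's inequality, the second case has probability at most $1/4$. So $\mathbb EX\ge m/2$, and $\mathbb EC(T)\ge(J/8)\,\mathbb EX\ge mJ/16$. This holds on average over $\omega$, hence for some $\omega$. ∎

### A.2 Positive Results

*Proof of Lemma 4.4.* Let $\mathcal M$ be the set of games $(r',P')$ that satisfy (2) in place of $(r,P)$ and, for every pair in the ledger,
$$|\langle\tilde x,r'\rangle-\tilde y|\le2\xi,\qquad|\langle\tilde x,\partial_{P'}V\rangle|\le2\xi\|V\|_\infty\ \text{ for all }V.\tag{4}$$
The last condition is equivalent to $\sum_{u\in S}|\langle\tilde x,\partial_{P'}\mathbf 1_u\rangle|\le2\xi$. Thus $\mathcal M$ is compact and is described by a linear program of polynomial size. If it is empty, return $Q=0$. On valid data it contains $(r,P)$, because detours are orthogonal to $\partial_PV$ and $\|\partial_PV\|_\infty\le2\|V\|_\infty$.

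Both planners return the optimal $Q$-function of a game $(\bar r+\zeta,\bar P)$ with $(\bar r,\bar P)\in\mathcal M$. For such a $Q$,
$$g_Q=\partial_{\bar P}V_Q-\bar r-\zeta,\qquad\varepsilon_Q=\zeta+(\bar r-r)+(\bar P-P)V_Q .$$
If the data are valid and $\|Q\|_\infty\le D$ with $D\ge1$, it follows that
$$0\le r+g_Q\le1+2D,\qquad\varepsilon_Q\le|\zeta|+2Dw,\qquad|\tilde y+\langle\tilde x,g_Q\rangle|\le(2+2D)\xi+|\langle\tilde x,\zeta\rangle|.\tag{5}$$

**Scale $4H$:** Take $\zeta=0$ and the game in $\mathcal M$ with the largest optimal value at $s_1$. This gives (P1), and (5) with $D=H$ gives (P2)–(P4).

**Scale $64NH^2$:** Find any $(\bar r,\bar P)\in\mathcal M$ by linear programming. Compute a Cholesky factorization
$$W^\top W=\sum_e\frac{\mathbf 1_e\mathbf 1_e^\top}{(2Hw(e))^2}+\sum_{(\tilde x,\tilde y)\in\text{ledger}}\frac{\tilde x\tilde x^\top}{(8H\xi)^2}.$$
For each of the $2N$ vectors $\zeta=\pm3N\,W^{-1}\mathbf 1_e$, solve $(\bar r+\zeta,\bar P)$ by dynamic programming. Return the solution with the largest value at $s_1$.

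For (P1), put $\zeta^*=r-\bar r+(P-\bar P)V^*$. Since $\bar r+\zeta^*+\bar PV^*=Q^*$, the game $(\bar r+\zeta^*,\bar P)$ has optimal value function $V^*$. Applying (2) and (4) to both games gives
$$|\zeta^*|\le2Hw,\qquad|\langle\tilde x,\zeta^*\rangle|\le4\xi+4H\xi\le8H\xi .$$
Hence $\|W\zeta^*\|_2^2\le9N$ and $\|W\zeta^*\|_1\le3N$. So $\zeta^*$ lies in the convex hull of the $2N$ candidates. The optimal value is convex in the reward, which proves (P1).

Every candidate has $\|W\zeta\|_2=3N$. Therefore $|\zeta|\le6NHw\le18NH$ and $|\langle\tilde x,\zeta\rangle|\le24NH\xi$. Now (5) with $D=19NH^2$ gives (P2)–(P4). ∎

*Proof of Lemma 4.5.* **Genericity:** For $b\ne b'$, the difference $q^{\beta_0}(s,b)-q^{\beta_0}(s,b')$ equals $\beta_0(s,b)$ plus a function of the other coordinates. It lies in $[-\gamma,\gamma]$ with probability at most $2\gamma/\eta$. A union bound over at most $SB^2/2$ pairs gives failure probability at most $N^2K^{-3}\le T^{-2}$.

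**Linearity:** Adding $\gamma$ to one payment coordinate raises each action value by an amount in $[0,\gamma]$, because a triple is visited at most once per episode. For a generic tip, $\mu$ therefore remains greedy at every audit point $\beta'$, and
$$\phi_z(\beta')=\langle x_z,r+\beta'\rangle\in[0,2H].\tag{6}$$

**Bisection:** Under the query (3), we have $q^\beta(z,b)=q^{\beta'}(z,b)+L+t\,\mathbf 1\{b=\hat\mu(z)\}$. A best response is greedy at every state it reaches with positive probability. So observing $\hat\mu(z)$ implies $\phi_z(\beta')\le t$, and observing another action implies $\phi_z(\beta')\ge t$. Each price is thus found to within $2HK^{-14}\le K^{-13}$. By (6),
$$\|\tilde x-x_z\|_1\le2NK^{-13}/\gamma\le\xi,\qquad|\tilde y-\langle x_z,r\rangle|\le K^{-13}+H\eta\le\xi.\qquad∎$$

*Proof of Lemma 4.6.* Suppose there are $J=8N+1$ failures in good episodes. At most one test occurs per episode, so $J\le T\le K$. For the $j$th failure, let $u_j=(\tilde x,\tilde y)$ and $f_j=(g_Q,1)$, both in $\mathbb R^{N+1}$.

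Accuracy gives $\|u_j\|_2\le4H\le K$, and (P2) gives $\|f_j\|_2\le K$. Each of the first $8N$ failures entered the ledger and ended its epoch. By (P4) and the definition of the test,
$$|\langle u_i,f_j\rangle|\le K^{-3}\quad(i<j),\qquad|\langle u_j,f_j\rangle|>K^{-1}.$$
Let $\Sigma_j=K^{-8}I+\sum_{i<j}u_iu_i^\top$. Then $f_j^\top\Sigma_jf_j\le jK^{-6}\le K^{-5}$, so Cauchy–Schwarz gives $u_j^\top\Sigma_j^{-1}u_j\ge K^3$. Every eigenvalue of $\Sigma_{J+1}$ is at most $K^{-8}+JK^2\le K^4$. Therefore
$$K^{3J}\le\prod_{j\le J}\big(1+u_j^\top\Sigma_j^{-1}u_j\big)=\frac{\det\Sigma_{J+1}}{\det\Sigma_1}\le K^{12(N+1)}.$$
This gives $J\le4(N+1)\le8N$, a contradiction. ∎

*Proof of Lemma 4.7.* Write $g=g_Q$ and $\Delta=\langle d^{\hat\mu}-d^\mu,r\rangle$. Let $Z$ be the set of states whose audits are unfinished.

**Decomposition:** Let $d_h$ be the occupancy of following $\hat\mu$ before layer $h$ and $\mu$ from layer $h$ on. Then $d_h-d_{h+1}=\sum_{s\in S_h}d^{\hat\mu}(s)\,x_s$. Summing over $h$ gives $d^\mu-d^{\hat\mu}=\sum_sd^{\hat\mu}(s)\,x_s$. Since $\langle d^{\hat\mu},g\rangle=0$,
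$$\langle d^\mu,g\rangle=\Delta+\sum_sd^{\hat\mu}(s)\,\langle x_s,r+g\rangle .$$
By Lemma 4.6, every $s\notin Z$ passed its test. By Lemma 4.5 and (P2), it has $\langle x_s,r+g\rangle\le1/K+\xi+G\xi\le2/K$. For $z\in Z$, (P2) gives $\langle x_z,r+g\rangle\le HG=L/S$. Hence
$$\langle d^\mu,g\rangle\le\frac{2H}K+\Delta+\frac LS\sum_{z\in Z}d^{\hat\mu}(z).\tag{7}$$

**Effect of the bounty:** Fix $z\in Z$. Let $\beta$ be its pending query, $\nu$ the follower's response to it, and $p_z=d^\nu(z)$. Since $\nu$ is optimal for $r+\beta$ and $\mu$ is optimal for $r+\beta_0$,
$$\begin{aligned}\langle d^{\hat\mu},r\rangle+L\,d^{\hat\mu}(z)&\le\langle d^{\hat\mu},r+\beta\rangle\le\langle d^\nu,r+\beta\rangle\\&\le\langle d^\nu,r+\beta_0\rangle+\gamma+(L+2H)p_z\\&\le\langle d^\mu,r\rangle+H\eta+\gamma+(L+2H)p_z .\end{aligned}$$
If ties are broken randomly, we average over $\nu$. As $2H\le L/2$, we obtain
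$$\Delta+L\,d^{\hat\mu}(z)\le2H/K+\tfrac32Lp_z\qquad(z\in Z).$$
Optimality of $\mu$ also gives $\Delta\le H\eta\le2H/K$. Use this last inequality once for each $s\notin Z$, and average the resulting $S$ inequalities:
$$\Delta+\frac LS\sum_{z\in Z}d^{\hat\mu}(z)\le\frac{2H}K+\frac{3L}{2S}\sum_{z\in Z}p_z=\frac{2H}K+3Lp .$$
The equality holds because each pending query is posted with probability $1/(2S)$. Substituting into (7) proves the lemma. ∎

*Proof of Theorem 4.2.* Run Algorithm 1 with either planner. In both cases $\ln K=O(\iota)$, because $H\le N$.

**Spending:** Each triple ends at most $1+\log_2T$ epochs, and the ledger ends at most $8N$. So there are $O(N\iota)$ epochs. Each has at most $S(SB+1)\lceil14\log_2K\rceil$ answered queries. The total number of answered queries is therefore at most $M=O(S^3AB^2\iota^2)$ on every run.

An episode costs at most $H\eta+\gamma\le1/T$, plus at most $L+2H$ if a query is answered. Thus
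$$C(T)\le1+\tfrac32LM=O(GHS^4AB^2\iota^2).\tag{8}$$

**Good episodes:** Fix $e$ and consider its first $n\le T$ samples. By Hoeffding's inequality, the reward error exceeds $\sqrt{\ln K/n}$ with probability at most $2K^{-2}$. By Hoeffding's inequality and a union bound over subsets of states, the $\ell_1$ transition error exceeds $3\sqrt{S\ln K/n}$ with probability at most $2^SK^{-4.5S}\le K^{-2}$.

So (2) ever fails with probability at most $3NT/K^2\le1/T$. By Lemma 4.5, some tip is non-generic with probability at most $1/T$. Episodes that are not good therefore contribute at most $2H$ to $\mathbb ER(T)$.

**Bounding regret:** Consider a good episode $k$. Let $\mathbb E_k$ condition on everything before its coin toss, which determines whether the episode is good. Best response gives $\langle d^{\nu_k},r+\beta_k\rangle\ge\langle d^\mu,r\rangle$. By (P1), (1) and (P3),
$$V^*(s_1)-\langle d^{\nu_k},r\rangle\le\langle d^\mu,g_Q\rangle+G\langle d^\mu,w\rangle+\langle d^{\nu_k},\beta_k\rangle .$$
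We sum the three terms over good episodes, in expectation. By Lemma 4.7, the first contributes at most $3LM+4HT/K\le3LM+1$. The third contributes at most $\mathbb EC(T)$.

For the second, the leader posts $\beta_0$ with probability at least $1/2$, and then $d^{\nu_k}=d^\mu$. Writing $w_k$ for the widths in force, this gives $\langle d^\mu,w_k\rangle\le2\,\mathbb E_k\sum_hw_k(e_{k,h})$. At the $i$th visit to $e$, the frozen count satisfies $\max\{1,n(e)\}\ge i/2$. If $n_T(e)$ is the final count, then Cauchy–Schwarz yields
$$\sum_{k,h}w_k(e_{k,h})\le\sum_e\sum_{i\le n_T(e)}4\sqrt{2S\ln K/i}\le8\sqrt{2SNHT\ln K}.\tag{9}$$
Altogether,
$$\mathbb ER(T)=O\big(G\sqrt{SNHT\iota}+GHS^4AB^2\iota^2\big).$$
Substituting the two scales of Lemma 4.4 here and in (8) proves the theorem. ∎

## B Proofs for Learning with a Lifetime Budget

### B.1 Guarantees under Trajectory Payment

*Proof of Lemma 5.1.* Set $G=4H$ and keep the ledger empty. Record $(\pi,s,b)$ whenever the follower plays $b$ at $s$ against $\pi$.

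Before each episode, form $\mathcal M$ from the current counts. Keep only the games in which, for every record $(\pi,s,b)$, action $b$ is greedy at $s$ for an unpaid follower facing $\pi$. This set is compact, and it contains the true game whenever (2) holds. Let $Q$ be the optimal $Q$-function of a member with the largest value at $s_1$, or $Q=0$ if the set is empty. Commit to a deterministic $\pi$ that is greedy for $Q$ at every state.

When (2) holds, (P1) and (P3) follow as in Lemma 4.4. By (1), the episode's regret is then at most $\langle d^{\pi,\nu_k},g_Q+Gw\rangle$. The width terms are bounded by (9), and failures of (2) contribute at most $H$.

In the chosen game, the follower's optimal action values against $\pi$ are $Q(s,\pi(s),\cdot)$. Hence $g_Q(s,\pi(s),b)=0$ whenever $(\pi,s,b)$ has already been recorded. There are at most $A^SSB$ possible records, and $g_Q\le H$. The gaps along all trajectories therefore sum to at most $HSB\,A^S$. ∎

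*Proof of Theorem 5.2.* Use phases of lengths $1,2,4,\dots$, restarting in each. Let $T_0=BA^{2S}$. In phases shorter than $T_0$, run Algorithm 1 with the planner of scale $4H$. In later phases, run the algorithm of Lemma 5.1.

There are $O(S\log(2AB))$ phases of the first kind, and each has $\iota=O(S\log(2AB))$. By (8), their total spending is at most $C_\infty$. Their additive regret terms sum to $O(C_\infty)$.

A phase of length $T'\ge T_0$ spends nothing. Its additive term satisfies $HSB\,A^S\le HS\sqrt{BT'}$, so it is absorbed by the leading term.

The regret of every episode is nonnegative, so an unfinished phase can be charged in full. Every phase begun by time $T$ has length at most $T$. Summing the geometric series of leading terms proves the theorem. ∎

### B.2 Contrast with Upfront Payment

*Proof of Theorem 5.3.* Use the game of Appendix A.1 with $J=1$ and $n=S-5$. Start with a chance move that reaches the gate with probability $p=1/(32\bar C)$. This game has $H=3$ and $S$ states.

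Call episode $k$ *funded* if $\|\beta_k\|_1\ge1/8$. The expected number of funded episodes is at most $8\bar C$. Each chance move is independent of the payment posted before it. So the gate is reached in some funded episode with probability at most $8\bar Cp=1/4$.

By Lemma A.1 with $m=1$, with probability at least $3/4$ every episode with no earlier entry uses a poor policy. With probability at least $1/2$, this holds and the gate is never reached in a funded episode. A first entry would then have to occur in an unfunded episode under a poor policy, which is impossible.

On this event all $T$ policies are poor, and each episode has regret at least $p/4$. Hence
$$\mathbb ER(T)\ge\frac{pT}8=\frac T{256\,\bar C}$$
on average over $\omega$, and so for some $\omega$.

For the last claim, take $T=\lfloor e^{(S-5)/32}/4\rfloor$. A regret bound of $\mathrm{poly}(S)\,T^{1-c}$ then forces $\bar C\ge T^c/(256\,\mathrm{poly}(S))=2^{\Omega(S)}$. ∎
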